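# On symmetry breaking in deep residual networks: the infinite-depth limit fails at a sharp logarithmic time

Claude

*Autonomous unpublished manuscript*

## Abstract

As their depth $L$ grows, randomly initialized residual networks with $M$ neurons per block follow a deterministic training dynamics, the Neural Mean ODE, on every bounded time interval. We show that this limit is not uniform in time, and we determine when it fails. The setting is gradient flow with bias-free GELU, SiLU or softplus blocks, symmetric whitened inputs and an odd target. We first prove that the Mean ODE computes a linear function at all times and converges exponentially fast to the best linear predictor. For every non-linear target, its limit is a saddle point, with smallest Hessian eigenvalue $-\lambda<0$. We then prove that finite networks leave the Mean ODE at time $(1+o(1))\log(LM)/(2\lambda)$ and reach a loss that is lower by a constant independent of their size. For the three-bit parity with small labels, finite networks reach zero loss while the Mean ODE never moves.

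## 1 Introduction

The training of large residual networks (ResNets) is often studied through a deterministic limit of infinite depth [Lu et al., 2020; Ding et al., 2022; Chizat, 2025]. The approximation error is well understood on bounded time intervals, but the outcome of training depends on long times. For shallow networks, Glasgow and Bruna [2026] prove error bounds that are uniform in time, and ask about ResNets. Feng and Lu [2026] also leave open the long-time behavior of the fluctuations around the infinite-depth limit. Does this limit predict what a large ResNet eventually learns, at least when it converges quickly?

We show that it does not. Our starting point is an observation of Hajjar and Chizat [2022]: an infinitely wide two-layer ReLU network without bias, trained on an odd target, preserves a sign symmetry that makes it linear. With two layers this costs nothing, because the linear predictor is optimal in the model class. In a ResNet, compositions of blocks can represent non-linear odd functions, and the same symmetry keeps the infinite network away from them. A finite network has the symmetry only in distribution, and we prove that it breaks it.

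### 1.1 Problem setting

Let $D>d$ be the embedding and input dimensions. We identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^D$ and call $e$ the last basis vector. A neuron with weights $c=(a,b)\in\mathbb R^D\times\mathbb R^D$ computes $\phi(c;h)=a\,\sigma(b^\top h)$.

**Finite networks.** A ResNet with $L$ blocks of $M$ neurons has $N=LM$ neurons and computes
$$h^0=x,\qquad h^\ell=h^{\ell-1}+\frac1N\sum_{j=1}^M\phi(c_{\ell j};h^{\ell-1}),\qquad f(x)=e^\top h^L .$$
The loss is $F=\frac12\mathbb E_{x\sim\rho}[(f(x)-f^*(x))^2]$. The weights start i.i.d. with law $\mu_0$ and follow the gradient flow $\dot c_{\ell j}=-N\nabla_{c_{\ell j}}F$. We write $f^N_t$ and $F^N_t$ for the predictor and the loss at time $t$. All limits are taken as $L\to\infty$, with $M=M(L)\ge1$ arbitrary.

**Mean ODE.** In the limit model [Chizat, 2025], $Z(s,c)\in\mathbb R^{2D}$ is the weight of the neuron at depth $s\in[0,1)$ that was initialized at $c$, and
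$$h(0;x)=x,\qquad \partial_sh(s;x)=\int\phi(Z(s,c);h(s;x))\,d\mu_0(c),\qquad f(Z;x)=e^\top h(1;x).$$
It is trained by the gradient flow $\dot Z_t=-\nabla F(Z_t)$ in $L^2(ds\otimes\mu_0)$, with $Z_0(s,c)=c$. We write $f_t=f(Z_t;\cdot)$.

**Assumption 1 (Activation).** $\sigma$ is real analytic, $\sigma'$ is bounded, $\sigma(z)-\sigma(-z)=z$, and $\sigma^{(2k)}(0)\ne0$ for all $k\ge1$.

**Assumption 2 (Data).** $\rho$ has compact support, is invariant under $x\mapsto-x$, and satisfies $\mathbb E[xx^\top]=I_d$. The target $f^*\in L^2(\rho)$ is odd.

**Assumption 3 (Initialization).** Under $\mu_0$, the $2D$ coordinates are i.i.d. with variance $\kappa$. Their density is even, is smooth and positive on a bounded open interval, and vanishes elsewhere.

**Comment on the assumptions.** They are in force throughout. Assumption 1 holds for GELU, SiLU and softplus, whose even parts are $\frac z2\operatorname{erf}(z/\sqrt2)$, $\frac z2\tanh\frac z2$ and $\log(2\cosh\frac z2)$. Assumption 2 allows population losses as well as finite training sets. Assumption 3 covers uniform and truncated Gaussian initializations. The absence of biases is essential to our argument.

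### 1.2 Summary of contributions

Let $w^\star=\mathbb E[f^*(x)x]$ be the best linear predictor and $F_{\rm lin}$ its loss.

- In Section 2, we show that the Mean ODE stays linear and converges exponentially fast to $w^\star$ (Theorem 2.1). Its limit is a strict saddle point unless $f^*$ is linear (Proposition 2.2).
- In Section 3, we prove our main result: finite networks follow the Mean ODE up to a sharp time proportional to $\log N$, and then outperform it (Theorem 3.1). Hence the limit is uniform in time if and only if $f^*$ is linear (Corollary 3.2).
- In Section 4, we show that finite networks fit the three-bit parity with small labels exactly, although the Mean ODE learns nothing (Theorem 4.1).

None of these results assumes that a trajectory converges or stays bounded.

### 1.3 Related work

**Infinite-depth limits.** Chizat [2025] proves an error bound $O(1/L+1/\sqrt{LM})$ after a fixed number of gradient steps. Chaintron et al. [2026] also let $D$ grow, Gibson and Reisinger [2026] improve the rate for outputs, and Feng and Lu [2026] prove a central limit theorem on bounded time intervals. Marion et al. [2024] obtain uniformity in time under a Polyak–Łojasiewicz condition, for initializations that are smooth in depth. To our knowledge, Theorem 3.1 is the first proof that the Mean ODE limit can fail at long times.

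**Long times in shallow networks.** Fluctuation bounds beyond Grönwall's inequality are due to Chen et al. [2020], Glasgow et al. [2025] and Glasgow and Bruna [2026]. The last work assumes that the square root of the excess risk is integrable in time. Our result leaves room for an extension to ResNets under that hypothesis, but shows that exponential convergence of the weights cannot replace it.

**Optimality at convergence.** Following Chizat and Bach [2018], Lu et al. [2020] and Ding et al. [2022] show that limits of mean-field ResNet flows are optimal. They assume a universality property that bias-free blocks lack. Barboni et al. [2024] prove convergence from suitable initializations with small loss. Failures of convergence for linear ResNets appear in Bartlett et al. [2018].

**Symmetries.** The reduction to a linear network on odd targets is due, for infinitely wide two-layer networks, to Hajjar and Chizat [2022]. Related finite-width results are in Lyu et al. [2021] and Zhang et al. [2025]. The latter also observe that deep bias-free ReLU networks can represent, and empirically learn, non-linear odd functions.

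**Escape from saddle points.** Logarithmic exit times are classical for small random perturbations of dynamical systems [Kifer, 1981], and occur in Vlasov-type mean-field limits [Han-Kwan and Nguyen, 2016]. We adapt the comparison of nearby trajectories used by Jin et al. [2017]. The proof of Proposition 2.2 is modeled on Goh's second-order condition in optimal control [Agrachev and Sachkov, 2004]. Gassiat and Suciu [2024] study saddle points of gradient flows on control space, and their avoidance by rough initialization.

### 1.4 Notations

Let $U\subset\mathbb R^{2D}$ be the open cube carrying $\mu_0$. We equip $\Omega=[0,1)\times U$ with the probability measure $d\omega=ds\,d\mu_0(c)$. The Euclidean norm is $|\cdot|$, the $L^2$ and operator norms are $\|\cdot\|$, and the supremum norm is $\|\cdot\|_\infty$. A target is *linear* if it equals a linear function $\rho$-almost everywhere.

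## 2 Linearity of the Mean ODE for odd target functions

The neurons $c$ and $-c$ together compute $\phi(c;h)+\phi(-c;h)=ab^\top h$. A block with a symmetric weight distribution is therefore linear. When all blocks are linear, the residual $f-f^*$ is odd, and its gradient preserves the symmetry.

**Theorem 2.1 (Convergence to the best linear predictor).** *The flow $Z_t$ exists for all $t\ge0$, and $f_t(x)=w_t^\top x$ with $|w_t-w^\star|\le|w^\star|e^{-\kappa t/2}$. Moreover, $Z_t$ converges exponentially fast in $L^\infty$ to a critical point $Z_*$.*

**Proposition 2.2 (Instability of the limit).** *The Hessian $H_*$ of $F$ at $Z_*$ is a compact self-adjoint operator on $L^2(\Omega;\mathbb R^{2D})$. If $f^*$ is not linear, its smallest eigenvalue $-\lambda$ is negative.*

Both proofs are in Appendix B.

**Remark.** No change in the weight distribution lowers the loss at $Z_*$ to first order. The descent direction that we construct involves two depths. An earlier block writes a non-linear feature in a direction that the output does not see, and a later block combines it with another feature.

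## 3 Symmetry breaking at a logarithmic time

**Theorem 3.1 (Sharp time of validity of the Mean ODE).** *Assume that $f^*$ is not linear, and let*
$$T_N=\frac{\log(LM)}{2\lambda}.$$
*There is $\Delta>0$, independent of $L$ and $M$, such that for every $\varepsilon\in(0,1)$:*

*(i) $\displaystyle\sup_{t\le(1-\varepsilon)T_N}\ \sup_{x\in\operatorname{supp}\rho}|f_t^N(x)-f_t(x)|\to0$ in probability;*

*(ii) with probability tending to one, $F^N_t\le F_{\rm lin}-\Delta$ for all $t\ge(1+\varepsilon)T_N$.*

In particular, the limits $L\to\infty$ and $t\to\infty$ do not commute, even for the value of the loss.

The proof is in Appendix C. Comparing the network directly with the Mean ODE would introduce an error of order $1/L$, which can be much larger than $N^{-1/2}$. We compare it instead with its *linear twin*, which has the same size and initial weights and the activation $z/2$. The twin's predictor is unaffected by the signs of individual neurons, so the discrepancy is driven by sums of $N$ independent signs. This gives (i). For (ii), we perturb the initialization in a way that barely changes its law, and deduce that the unstable direction is excited.

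**Corollary 3.2.** *One has $\sup_{t\ge0}\|f^N_t-f_t\|_{L^2(\rho)}\to0$ in probability if and only if $f^*$ is linear.*

*Proof.* Suppose that $f^*$ is not linear. Since $F(Z_t)\ge F_{\rm lin}$, the supremum is at least $\sqrt{2F_{\rm lin}}-\sqrt{2F_{\rm lin}-2\Delta}$ on the event in (ii).

Suppose that $f^*$ is linear. Convergence holds on every $[0,T]$ by Lemma C.1. Both losses decrease, so for $t\ge T$ the distance is at most $\sqrt{2F^N_T}+\sqrt{2F(Z_T)}$. This tends to $2\sqrt{2F(Z_T)}$, which is arbitrarily small for large $T$. ∎

## 4 Learning the three-bit parity

For one family of targets we can follow the finite network to the end of training.

**Theorem 4.1 (Zero loss at finite size).** *Let $\rho$ be uniform on $\{-1,1\}^3$ and $f^*(x)=\beta x_1x_2x_3$. There is $\beta_0>0$, depending only on $\sigma$, $D$ and $\mu_0$, such that for every fixed $\beta\in(0,\beta_0]$:*

*(i) the Mean ODE is stationary, with $f_t=0$ for all $t$;*

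*(ii) with probability tending to one, the weights of the finite network converge and $F^N_t\to0$ as $t\to\infty$.*

At the initialization of the Mean ODE, the target lies in the null space of the tangent kernel, so the usual local convergence argument does not apply. We show in Appendix D that symmetry breaking creates the missing direction of the kernel, and that this direction grows until the labels are fitted.

## 5 Conclusion

The symmetry that makes wide two-layer networks linear on odd targets traps infinitely deep ResNets at a saddle point. Finite networks leave that point at time $(1+o(1))\log(LM)/(2\lambda)$, so larger networks start learning the non-linear part of the target later. Outside the setting of Theorem 4.1, we do not know whether they go on to reach a global minimum. We also leave open the extension to ReLU and to unbounded initializations, and the question of uniformity in time for blocks with biases.

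# Appendix

## A Additional notations and preliminary results

We write $\sigma_e(z)=\sigma(z)-z/2$, which is even. Inputs $x$ range over $\operatorname{supp}\rho$. Constants $C$ may change from line to line and never depend on $N$ or $t$.

### A.1 A common description of finite and infinite networks

A *depth map* is a measurable function $S:\Omega\to[0,1)$. Given $S$ and $Z\in L^\infty(\Omega;\mathbb R^{2D})$, define the forward and backward passes by
$$h(s;x)=x+\int_{S(\omega)<s}\phi\,d\omega,\qquad p(s;x)=e+\int_{S(\omega)>s}(\partial_h\phi)^\top p(S(\omega);x)\,d\omega. \tag{A.1}$$
Here and below, $\phi$ and its derivatives are evaluated at $(Z(\omega);h(S(\omega);x))$. We set $f(Z;x)=e^\top h(1;x)$.

The set $\{S(\omega_1)<\dots<S(\omega_k)\}$ has measure at most $1/k!$. Thus a bounded function satisfying $y(s)\le\alpha+C\int_{S<s}y(S)\,d\omega$ satisfies $y\le\alpha e^C$, and likewise with $S>s$. We call this the *depth Grönwall inequality*. By the same bound, Picard iteration gives a unique bounded solution of (A.1), which depends smoothly on $Z\in L^\infty$.

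The Mean ODE corresponds to $S_\infty(s,c)=s$. To represent a finite network, partition $\Omega$ into $N$ cells of measure $1/N$, and set $S_N=(\ell-1)/L$ and $Z^N=c_{\ell j}$ on cell $(\ell,j)$. The $L^2$ gradient flow $Z_t^N$ is then exactly the training dynamics of Section 1.1. We write $F^N$ and $H^N$ for the loss and its Hessian under the depth map $S_N$.

**Derivatives.** The derivative of $h$ in a direction $u$ solves $\delta h_u(s)=\int_{S<s}(\partial_c\phi\,u+\partial_h\phi\,\delta h_u(S))\,d\omega$. Hence $\delta h_u(s)=\int K(s,\omega')u(\omega')\,d\omega'$, where the bounded kernel $K$ solves
$$K(s,\cdot)=\mathbf 1_{S<s}\,\partial_c\phi+\int_{S(\omega)<s}\partial_h\phi\,K(S(\omega),\cdot)\,d\omega. \tag{A.2}$$
By Fubini's theorem, any solution of $y(s)=\int_{S<s}(\psi+\partial_h\phi\,y(S))\,d\omega$ satisfies $e^\top y(1)=\int p(S)^\top\psi\,d\omega$. Applying this to the first and second derivatives of $h$ gives
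$$\nabla f=(\partial_c\phi)^\top p(S),\qquad\langle u,\nabla^2f\,u'\rangle=\int p(S)^\top\partial^2\phi\big[(u,\delta h_u(S)),(u',\delta h_{u'}(S))\big]\,d\omega. \tag{A.3}$$

For $r\in L^2(\rho)$, define the *potential*
$$G^r_Z(s,c)=\mathbb E_x\big[r(x)\,p(s;x)^\top\phi(c;h(s;x))\big].$$
We write $G_Z$ when $r=f(Z;\cdot)-f^*$. With this choice of $r$, the gradient and Hessian of the loss are
$$\nabla F(Z)(\omega)=\nabla_cG_Z(S(\omega),Z(\omega)),\qquad H(Z)=\mathbb E_x[\nabla f\otimes\nabla f]+\mathbb E_x[r\nabla^2f].$$
For any $r$, (A.3) shows that $\mathbb E_x[r\nabla^2f]$ is the sum of the multiplication by $\nabla_c^2G^r_Z(S,Z)$ and an integral operator with bounded kernel.

**Lemma A.1 (Regularity).** *Fix $R$ and restrict to weights with $\|Z\|_\infty\le R$.*

*(i) The quantities $|h|$, $|p|$, $\|\nabla f\|_\infty$ and $\|\nabla^2f\|$ are bounded, and $|h_Z-h_{Z'}|+|p_Z-p_{Z'}|\le C\|Z-Z'\|$. The bounds are uniform in $s$, $x$ and $S$.*

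*(ii) Let $(S_n,Z_n)\to(S_\infty,Z)$ in $L^2$. Then $h$ and $p$ converge uniformly in $(s,x)$, and $\nabla f$ converges in $L^2$ for each $x$. The operators $\mathbb E_x[r\nabla^2f]$ and $H$ converge strongly. They converge in operator norm if $G^r_Z\equiv0$, respectively if $G_Z\equiv0$.*

*The same holds for the activation $z/2$.*

*Proof.* Part (i) follows from the depth Grönwall inequality and (A.3).

For (ii), the measure of the symmetric difference of $\{S_n<s\}$ and $\{S_\infty<s\}$ tends to zero uniformly in $s$, because $S_\infty$ is uniformly distributed. The limiting $h$ is Lipschitz in $s$. It therefore solves the $n$-th forward equation up to a uniformly vanishing error, and the depth Grönwall inequality gives uniform convergence. The same argument applies to $p$. It also applies to $s\mapsto K(s,\cdot)\in L^2(\Omega)$, which solves (A.2) and is continuous when $S=S_\infty$.

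Hence $K_n(S_n(\omega),\omega')$ converges in $L^2(\Omega^2)$. All other factors in (A.3) are bounded and converge in measure. So the integral operators converge in Hilbert–Schmidt norm, and the multiplication operators converge strongly. Finally, $\nabla_c^2G$ converges uniformly on $[0,1]\times\{|c|\le R\}$. If the limiting potential is zero, the multiplication operators thus tend to zero in norm. ∎

### A.2 A cone lemma

**Lemma A.2.** *Let $B$ be a compact self-adjoint operator with largest eigenvalue $\nu>0$. Let $P$ be the projection on that eigenspace and $Q=I-P$. Choose $g\in(0,\nu]$ such that $B\le\nu-g$ on the range of $Q$, and set $q(y)=\|Py\|^2-\|Qy\|^2$. If $\|\dot y-By\|\le\eta\|y\|$ with $\eta\le g/4$, then:*

*(a) $\frac d{dt}q(y)\ge2(\nu-\eta)q(y)$, so the condition $q(y)\ge0$ is preserved;*

*(b) when $q(y)\ge0$, $\ \frac\nu2\|Py\|\le\frac d{dt}\|Py\|\le2\nu\|Py\|$;*

*(c) when $q(y)\le0$, $\ \frac d{dt}\|Qy\|\le(\nu-\frac g2)\|Qy\|$.*

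*Proof.* Part (a) follows from
$$\tfrac12\dot q\ge\nu\|Py\|^2-(\nu-g)\|Qy\|^2-\eta\|y\|^2=(\nu-\eta)q+(g-2\eta)\|Qy\|^2.$$
For (b) and (c), project the equation and use $\|y\|\le\sqrt2\|Py\|$ and $\|y\|\le\sqrt2\|Qy\|$, respectively. ∎

## B Proofs of Section 2

### B.1 Proof of Theorem 2.1

**First step: linearity is preserved.** Suppose that $Z(s,c)=\Gamma(s)c$ for a bounded matrix function $\Gamma$, and write $Z=(a,b)$. Since $a\sigma_e(b^\top h)$ is odd in $c$,
$$\int\phi(Z(s,c);h)\,d\mu_0=A(s)h,\qquad A(s)=\tfrac12\int ab^\top d\mu_0 .$$
Let $\Phi'=A\Phi$ with $\Phi(0)=I$. Then $h(s;x)=\Phi(s)x$, and $p(s)=\Phi(s)^{-\top}\Phi(1)^\top e$ does not depend on $x$. Also $f=w^\top x$, where $w$ is the projection of $\Phi(1)^\top e$ on $\mathbb R^d$. The residual is odd in $x$, so $\sigma_e$ does not contribute to the potential:
$$G_Z(s,(a,b))=\tfrac12\,\big(p(s)^\top a\big)\;b^\top\Phi(s)(w-w^\star). \tag{B.1}$$
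Thus $\nabla F(Z)$ is again linear in $c$. By uniqueness for ODEs in $L^\infty$, the maximal solution has the form $Z_t=\Gamma_t(s)c$. The formulas are the same for the activation $z/2$, so $Z_t$ is also the Mean ODE flow for that activation.

**Second step: exponential decay.** If $w^\star=0$, the flow is stationary by (B.1). Otherwise let $\hat w=w^\star/|w^\star|$ and $E=\operatorname{span}(\hat w,e)$. Consider the $\Gamma$ that preserve $E\times E$ and equal the identity on its orthogonal complement. For these, $w$ is parallel to $\hat w$. Setting $\theta=|w^\star|-\hat w^\top w$ and $\hat h(s)=\Phi(s)\hat w$, the flow reads
$$\dot Z=\theta V,\qquad V=\frac12\begin{pmatrix}0&p\hat h^\top\\ \hat hp^\top&0\end{pmatrix}Z .$$
It therefore preserves this form of $\Gamma$. The field $V$ is the gradient of $\hat w^\top w$ for the activation $z/2$. Hence $\dot\theta=-\theta\|V\|^2$, and $\theta$ stays positive.

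Work in the basis $(\hat w,e)$ of $E$. If $\Gamma-I$ has non-negative entries, then so do $A$, $\hat h-\hat w$, $p-e$ and $\dot\Gamma$. Treating $\theta_t$ as a given positive coefficient, Picard iteration shows that this property persists. It implies $|p|,|\hat h|\ge1$, $\int(b^\top\hat h)^2d\mu_0\ge\kappa$ and $\int(a^\top p)^2d\mu_0\ge\kappa$. Therefore $\|V\|^2\ge\kappa/2$ and $\theta_t\le|w^\star|e^{-\kappa t/2}$.

**Third step: convergence of the weights.** The length of the trajectory in $L^2$ is
$$\int\theta\|V\|\,dt\le\sqrt{2/\kappa}\int\theta\|V\|^2dt\le\sqrt{2/\kappa}\,|w^\star|.$$
So $\int_0^1|A|\,ds\le\|Z_t\|^2$ is bounded, and hence so are $\Phi$ and $p$. By (B.1), there is $C_0$ such that
$$|\nabla_cG_{Z_t}(s,c)|\le C_0e^{-\kappa t/2}|c|. \tag{B.2}$$
We take $C_0=0$ if $w^\star=0$. This gives global existence, the bound
$$\|Z_t\|_\infty\le R_0:=e^{2C_0/\kappa}\sup_{c\in U}|c|,$$
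and exponential convergence in $L^\infty$ to some $Z_*=\Gamma_*(s)c$. Each $\Gamma_*(s)$ is invertible, because $\Gamma_t(s)$ solves a linear ODE with integrable coefficients. Finally, $G_{Z_*}\equiv0$ by (B.1). ∎

### B.2 Proof of Proposition 2.2

Since $G_{Z_*}\equiv0$, the operator $H_*$ has a bounded kernel and is compact.

Assume that $r(x)=w^{\star\top}x-f^*(x)$ is non-zero. Take directions $u=(\alpha,0)$ and $u'=(\alpha',0)$ that move only the weights $a$, with $p(s)^\top\alpha'(s,c)=0$ everywhere. Then $\langle\nabla f,u'\rangle=0$ for every $x$. In (A.3), the term containing $\sigma''$ is odd in $c$ and integrates to zero. Solving for $\delta h_{u'}$ leaves
$$\langle u,H_*u'\rangle=\iint_{s'<s}\big(p(s)^\top\alpha(\omega)\big)\big(b^\top\Phi(s)\Phi(s')^{-1}\alpha'(\omega')\big)\,\Psi\big(\Phi(s)^\top b,\Phi(s')^\top b'\big)\,d\omega\,d\omega'. \tag{B.3}$$
Here $b=b(\omega)$, $b'=b(\omega')$ and
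$$\Psi(y,y')=\mathbb E_x\big[r(x)\,\sigma'(y^\top x)\,\sigma(y'^\top x)\big].$$

**Claim.** *The expression (B.3) is non-zero for some such pair, with $u'$ supported in $\{s>1/2\}$.*

Suppose not. Then for almost every $(\omega,\omega')$ with $1/2<s'<s$, either the factor $\Psi$ vanishes or $\Phi(s')^{-\top}\Phi(s)^\top b$ is parallel to $p(s')$. For fixed $(s,s')$, the pair $(b,b')$ has a density, because $\Gamma_*$ is invertible. As $D\ge2$, the second alternative has measure zero. So the real analytic function $\Psi$ vanishes on a set of positive measure, and hence everywhere.

The Taylor term of $\Psi$ of degree $1$ in $y$ and degree $2k$ in $y'$ is
$$\frac{\sigma''(0)\sigma^{(2k)}(0)}{(2k)!}\,\mathbb E\big[r(x)(y^\top x)(y'^\top x)^{2k}\big].$$
Taking $y=y'$ shows that $r$ is orthogonal to all homogeneous polynomials of odd degree at least $3$. It is orthogonal to linear functions by the definition of $w^\star$, and to even polynomials because it is odd. Polynomials are dense in $L^2(\rho)$, so $r=0$. This contradiction proves the claim.

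Formula (B.3) also gives $\langle u',H_*u'\rangle=0$. If $H_*$ were positive semi-definite, this would force $H_*u'=0$, contrary to the claim. ∎

## C Proof of Theorem 3.1

Set $R=R_0+2$ and define the convex sets
$$\mathcal V(\delta)=\{Z:\ \|Z\|_\infty\le R,\ \|Z-Z_*\|\le\delta\}.$$

A deterministic sequence of finite networks with initial weights in $U$ is *consistent* if it is represented so that $(S_N,Z_0^N)\to(S_\infty,Z_0)$ in $L^2$. By Lemma A.1(ii), for every $\eta>0$ there is $\delta>0$ such that, along any consistent sequence and for $N$ large,
$$\|H^N(Z)-H_*\|\le\eta\qquad\text{for all }Z\in\mathcal V(\delta). \tag{C.1}$$

Let $W_N$ be the Wasserstein-2 distance between $d\omega$ and the empirical measure of the initial pairs $((\ell-1)/L,c_{\ell j})$. Since $d\omega$ has a density, Brenier's theorem gives an optimal transport map. Its level sets provide cells for which $\|(S_N,Z_0^N)-(S_\infty,Z_0)\|=W_N$. By the law of large numbers, we can fix numbers $a_N\to0$ with $\mathbb P(W_N\le a_N)\to1$.

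We argue along deterministic sequences of initializations, chosen in events of probability tending to one. A conclusion that holds eventually along every such sequence holds on the whole event for $N$ large.

### C.1 Bounded times and the linear twin

A bar denotes a quantity computed with the activation $z/2$ and the depth map $S_N$. In particular, the linear twin $\bar Z_t$ is the gradient flow of $\bar F$ started at $Z_0^N$.

**Lemma C.1.** *Along a consistent sequence and for fixed $T$, one has $\|Z^N_t-Z_t\|\to0$ and $\|Z_t^N\|_\infty\le R_0+o(1)$, uniformly in $t\le T$. The same holds for $\bar Z_t$. Moreover, $f_t^N(x)-f_t(x)\to0$ uniformly in $x$ and $t\le T$.*

*Proof.* Stop the flow if $\|Z_t^N\|_\infty$ reaches $R$. Until then, Grönwall's inequality gives
$$\|Z^N_t-Z_t\|\le e^{CT}\Big(\|Z_0^N-Z_0\|+\int_0^T\|\nabla F^N(Z_\tau)-\nabla F(Z_\tau)\|\,d\tau\Big).$$
This tends to zero by Lemma A.1 and dominated convergence. By Lemma A.1 and (B.2), every neuron then satisfies $|\dot c|\le C_0e^{-\kappa t/2}|c|+\epsilon_N(t)$, with a common error such that $\int\epsilon_N\,dt\to0$. So $|c|\le R_0+o(1)$ and the flow is never stopped. The proof for $\bar Z_t$ is identical.

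For the predictors, the maps $Z\mapsto f(Z;\cdot)$ under $S_N$ are equi-Lipschitz and converge pointwise. They therefore converge uniformly on the compact set $\{Z_t:t\ge0\}\cup\{Z_*\}$. ∎

**Lemma C.2.** *There is $\gamma>0$ such that, along any consistent sequence and for $N$ large, the twin converges to some $\bar Z_\infty$ with predictor $w^{\star\top}x$, and*
$$\|\bar Z_t\|_\infty\le R_0+1,\qquad\|\bar Z_t-\bar Z_\infty\|_\infty\le Ce^{-\gamma t},\qquad\sup_{t\ge0}\|\bar Z_t-Z_t\|\to0.$$

*Proof.* Write the twin's predictor as $w(Z)^\top x$, and let $\partial w$ be the differential of $w$. Then $\bar F=F_{\rm lin}+\frac12|w-w^\star|^2$. At $(S_\infty,Z_*)$, for $y\in\mathbb R^d\setminus\{0\}$,
$$\|(\partial w)^*y\|^2\ge\tfrac14\int|p|^2(b^\top\Phi y)^2\,d\omega>0 .$$
By Lemma A.1, there are $\gamma,\delta>0$ with $\partial w(\partial w)^*\ge\gamma I$ on $\mathcal V(\delta)$ for $N$ large. In this set, $|w-w^\star|$ decays at rate $\gamma$, and the speed in $L^\infty$ is at most $C|w-w^\star|$.

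By Theorem 2.1 and Lemma C.1, at a large fixed time the twin lies in $\mathcal V(\delta/2)$ and satisfies $C|w-w^\star|/\gamma<\min(\delta,1)/2$. It therefore stays in $\mathcal V(\delta)$ and converges as stated. The last assertion follows from Lemma C.1 and the exponential convergence of both flows. ∎

### C.2 Random signs

For weights $Y$ with $\|Y\|_\infty\le R$, we measure the effect of the non-linearity by
$$\zeta(Y)=\Big\|\sup_s\big(|h_Y-\bar h_Y|+|p_Y-\bar p_Y|\big)\Big\|_{L^2(\rho)} .$$
The pass $\bar h$ is linear in $x$, and $\bar p$ does not depend on $x$. So for odd $r$, the potential built from $(\bar h,\bar p)$ is the same whether $\phi$ uses $\sigma$ or $z/2$. It follows that $|\nabla_cG^r_Y-\nabla_c\bar G^r_Y|\le C\|r\|\zeta(Y)$ for $|c|\le R$. The twin's residual is odd and lies within $\zeta(Y)$ of the true residual, so
$$\|\nabla F^N(Y)-\nabla\bar F(Y)\|_\infty\le C\zeta(Y). \tag{C.2}$$

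If $r$ is odd and orthogonal to linear functions, then $\bar G^r\equiv0$. This applies in particular to the twin's residual at $\bar Z_\infty$. By Lemma A.1(i), for any such $r$ and all $\|Z\|_\infty\le R$,
$$\|\nabla F^N(Z)\|_\infty\le C\,\mathcal D(Z),\qquad\big\|\mathbb E_x[r\nabla f(Z;x)]\big\|_\infty\le C\|r\|\,\mathcal D(Z), \tag{C.3}$$
where $\mathcal D(Z)=\|Z-\bar Z_\infty\|+\zeta(\bar Z_\infty)$. The second constant depends on $f^*$ only through $R$.

From now on, $f^*$ is not linear. Call an initialization *typical* if $W_N\le a_N$ and
$$\zeta(\bar Z_\infty)+\int_0^\infty e^{-\lambda t}\zeta(\bar Z_t)\,dt\le N^{-1/2}\log N .$$
This property does not depend on the choice of cells.

**Lemma C.3.** *The initialization is typical with probability tending to one.*

*Proof.* First fix weights with $|c_{\ell j}|\le R$, and let $Y=(\epsilon_{\ell j}c_{\ell j})$ with independent uniform signs. We have
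$$\phi(\epsilon c;h)=\tfrac12ab^\top h+\epsilon\,a\,\sigma_e(b^\top h).$$
Hence $\bar h$ and $\bar p$ do not depend on the signs. For each $x$, they solve the equations (A.1) for $\sigma$ up to errors that are partial sums, over layers, of terms $\epsilon_{\ell j}X_{\ell j}/N$ with $X_{\ell j}$ bounded and deterministic. By Doob's inequality, the maximal error has second moment at most $C/N$. The depth Grönwall inequality and integration in $x$ give $\mathbb E\zeta(Y)\le CN^{-1/2}$.

Let $\mathcal B_N$ be the event that the twin stays bounded by $R$ and converges. By Lemma C.2, it contains $\{W_N\le a_N\}$ for $N$ large. Flipping the sign of one initial neuron flips its whole trajectory in the twin and leaves the other trajectories unchanged. Such flips preserve both $\mathcal B_N$ and the law of the initialization. Therefore $\mathbb E[\mathbf 1_{\mathcal B_N}\zeta(\bar Z_t)]\le CN^{-1/2}$ for all $t\in[0,\infty]$, and Markov's inequality concludes. ∎

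### C.3 The plateau: proof of (i)

It suffices to treat small $\varepsilon$. Fix $\varepsilon<\gamma/(\lambda+\gamma)$ and set
$$T_1=(1-\varepsilon)T_N,\qquad t_1=\frac{\log N}{2(\lambda+\gamma)},\qquad v_t=\dot Z^N_t .$$
Then $T_1-t_1$ is a positive multiple of $\log N$, and $N^{-1/2}e^{\lambda T_1}=N^{-\varepsilon/2}$.

**Lemma C.4.** *Along a consistent sequence of typical initializations, for $N$ large and uniformly in $t\le T_1$,*
$$\|Z_t^N-\bar Z_t\|\le N^{-1/2+o(1)}e^{\lambda t},\qquad\|Z_t^N\|_\infty\le R_0+1 .$$

*Proof.* Fix $\eta\in(0,\varepsilon/4)$, and choose $\delta$ so that (C.1) holds with error $\lambda\eta$. Choose $t_0$ such that $\bar Z_t\in\mathcal V(\delta/2)$ for $t\ge t_0$ and $N$ large. Stop the flow if $\|Z_t^N-\bar Z_t\|$ reaches $\delta/2$ or $\|Z_t^N\|_\infty$ reaches $R_0+1$. By Lemma C.1, this does not happen before $t_0$.

Before the stopping time, (C.1) and (C.2) give
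$$\frac d{dt}\|Z_t^N-\bar Z_t\|\le\Lambda_t\|Z_t^N-\bar Z_t\|+C\zeta(\bar Z_t),$$
with $\Lambda_t=C$ for $t\le t_0$ and $\Lambda_t=\lambda(1+\eta)$ afterwards. For $t\le T_1$ and $N$ large, it follows that
$$\|Z_t^N-\bar Z_t\|\le Ce^{Ct_0}e^{\lambda(1+\eta)t}N^{-1/2}\log N\le N^{-1/2+\eta}e^{\lambda t}\le N^{-\varepsilon/4}.$$
By (C.3) and Lemma C.2, $\int_{t_0}^t\|v_\tau\|_\infty d\tau\le Ce^{-\gamma t_0}+o(1)$. This is below $1/2$ if $t_0$ was chosen large. Since $\|Z^N_{t_0}\|_\infty\le R_0+o(1)$, the flow is not stopped before $T_1$. As $\eta$ is arbitrary, the lemma follows. ∎

Lemmas C.2 and C.4 give $\sup_{t\le T_1}\|Z_t^N-Z_t\|\to0$. Convergence of the predictors follows as in Lemma C.1, and this proves (i).

We record two further consequences. First, for every $\delta$ there is $t_0$, depending only on $\delta$, such that $Z^N_t\in\mathcal V(\delta)$ on $[t_0,T_1]$ for $N$ large. Second, $e^{-\gamma t}\le N^{-1/2}e^{\lambda t}$ for $t\ge t_1$, so (C.3) gives
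$$\mathcal D(Z^N_t)+\|v_t\|\le N^{-1/2+o(1)}e^{\lambda t}\qquad(t_1\le t\le T_1). \tag{C.4}$$

### C.4 The unstable direction is excited

Let $P$, $Q$, $q$ and $g$ be as in Lemma A.2, for $B=-H_*$ and $\nu=\lambda$.

**Lemma C.5.** *For every $\eta>0$, one has $\|v_{T_1}\|\ge N^{-\varepsilon/2-\eta}$ with probability tending to one.*

*Proof.* We may assume $\lambda\eta\le g/4$. Choose $\delta$ so that (C.1) holds with error $\lambda\eta$, and let $t_0$ be the corresponding time from Section C.3.

**First step: perturbed initializations.** Let $\mathcal U$ be the propagator of $\dot y=-H(Z_t)y$ from time $0$ to $t_0$. It is bounded and invertible on $L^2$. By density, there is a smooth field $\xi$, compactly supported in $(0,1)\times U$, with $q(\mathcal U\xi)>0$.

Fix an integer $n$ and set $\tau_k=k/n^2$ for $1\le k\le n$. Let $\Theta_k$ act on initializations by
$$c_{\ell j}\mapsto c_{\ell j}+\tau_kN^{-1/2}\,\xi\big((\ell-1)/L,\,c_{\ell j}\big).$$
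For $N$ large, this acts on each neuron as a diffeomorphism of $U$ that is the identity outside a fixed compact set. It multiplies the density of the neuron by $1+O(\tau_kN^{-1/2})$. The $\chi^2$-divergence between the perturbed and original product laws is thus at most $(1+C\tau_k^2/N)^N-1$. Their total variation distance is therefore at most $C\tau_k\le C/n$, with $C$ independent of $n$.

**Second step: at most one of them is slow.** Let $\mathcal A_N$ be the set of typical initializations with $\|v_{T_1}\|<N^{-\varepsilon/2-\eta}$. We claim that the sets $\Theta_k^{-1}(\mathcal A_N)$ are pairwise disjoint for $N$ large.

Otherwise, along a subsequence and for fixed $k\ne k'$, some initialization has both of its images in $\mathcal A_N$. Represent both images with the optimal cells of the first. They differ by $O(N^{-1/2})$, so both sequences are consistent. Call their flows $Z^{N,k}$ and $Z^{N,k'}$, and set
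$$y^N_t=\frac{\sqrt N}{\tau_k-\tau_{k'}}\big(Z_t^{N,k}-Z_t^{N,k'}\big).$$
Then $y_0^N\to\xi$ in $L^2$, and $\dot y^N=-\tilde H_t^Ny^N$, where $\tilde H^N_t$ is the average of $H^N$ over the segment joining the two flows.

For $t\le t_0$, these operators are uniformly bounded and converge strongly to $H(Z_t)$, by Lemmas C.1 and A.1. Grönwall's inequality and dominated convergence give $y^N_{t_0}\to\mathcal U\xi$. In particular, $q(y^N_{t_0})$ is bounded below by a positive constant.

On $[t_0,T_1]$ the segment lies in $\mathcal V(\delta)$. Parts (a) and (b) of Lemma A.2 yield, for some $c_1>0$ independent of $N$,
$$\|\dot y^N_{T_1}\|\ge\tfrac\lambda2\,q(y^N_{T_1})^{1/2}\ge c_1e^{\lambda(1-\eta)T_1}.$$
The two velocities at time $T_1$ thus differ by at least $c_1n^{-2}N^{-\varepsilon/2-\eta/2}$. For $N$ large this exceeds $2N^{-\varepsilon/2-\eta}$, a contradiction.

**Third step: counting.** The two steps give $n(\mathbb P(\mathcal A_N)-C/n)\le1$ for $N$ large. Since $n$ is arbitrary, $\mathbb P(\mathcal A_N)\to0$. Lemma C.3 concludes. ∎

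Letting $\eta$ tend to zero slowly and using (C.4), we may now restrict to typical sequences with
$$\|v_{T_1}\|=N^{-\varepsilon/2+o(1)}. \tag{C.5}$$

**Lemma C.6.** *Along such sequences, $\|Qv_{T_1}\|=o(\|Pv_{T_1}\|)$.*

*Proof.* The velocity solves $\dot v=-H^N(Z^N_t)v$, and $\|H^N(Z_t^N)-H_*\|\to0$ uniformly on $[t_1,T_1]$. Fix $\alpha\in(0,1]$. For $N$ large, $y=\alpha Pv+Qv$ satisfies the hypothesis of Lemma A.2 on that interval.

If $q(y_{T_1})<0$, then $q(y_t)<0$ on the whole interval by (a). By (c) and (C.4),
$$\|v_{T_1}\|\le\frac{\sqrt2}\alpha\,\|v_{t_1}\|\,e^{(\lambda-g/2)(T_1-t_1)}\le N^{-\varepsilon/2+o(1)}e^{-g(T_1-t_1)/2}.$$
The last factor is a fixed negative power of $N$, which contradicts (C.5). So $\|Qv_{T_1}\|\le\alpha\|Pv_{T_1}\|$ for $N$ large. ∎

### C.5 The escape: proof of (ii)

Choose $\delta_0$ so that (C.1) holds with error $g/4$, and let $c_0>0$ be a small constant. Let $T_2$ be the first time after $T_1$ at which $\|Pv_t\|=c_0$ or $Z^N_t$ exits $\mathcal V(\delta_0)$.

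On $[T_1,T_2]$, Lemmas C.6 and A.2 give $\|v\|\le\sqrt2\|Pv\|$ and $\frac d{dt}\|Pv\|\ge\frac\lambda2\|Pv\|$. With (C.5), this implies
$$T_2-T_1\le(2\varepsilon+o(1))T_N,\qquad\|v_t\|\le\sqrt2\,c_0\,e^{-\lambda(T_2-t)/2}.$$
Integrating the second bound and using (C.4), we get
$$\mathcal D(Z_t^N)\le N^{-\varepsilon/2+o(1)}+\frac{3c_0}\lambda e^{-\lambda(T_2-t)/2}.$$
By (C.3), $\|Z^N_t-Z^N_{T_1}\|_\infty\le Cc_0+o(1)$ on this interval. Recall that $\|Z^N_{T_1}-Z_*\|\to0$ and $\|Z^N_{T_1}\|_\infty\le R_0+1$. For $c_0$ small enough, independently of $\varepsilon$, the flow therefore does not exit $\mathcal V(\delta_0)$ at $T_2$. Hence $\|v_{T_2}\|\ge c_0$.

Finally, on $[T_1,T_2]$ we have $\frac d{dt}\|v\|^2\le4\lambda\|v\|^2=-4\lambda\frac d{dt}F^N_t$. Since $F^N_{T_1}=F_{\rm lin}+o(1)$ by (i),
$$F^N_{T_2}\le F_{\rm lin}-\frac{c_0^2}{4\lambda}+o(1).$$
The loss is non-increasing, and $T_2\le(1+2\varepsilon)T_N$ for $N$ large. As $\varepsilon$ is arbitrarily small, (ii) holds with $\Delta=c_0^2/(8\lambda)$. ∎

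## D Proof of Theorem 4.1

Let $\chi(x)=x_1x_2x_3$. Here $w^\star=0$, so $Z_t=Z_0=Z_*$, which proves (i). The radius $R$, the sets $\mathcal V(\delta)$ and the constants $C$ below do not depend on $\beta$.

Decompose the predictor as $f(Z;\cdot)=y(Z)+m(Z)\chi$, with $y(Z)\in\chi^\perp\subset L^2(\rho)$. Let $J$ be the differential of $y$, let $\Pi$ be the orthogonal projection on $\ker J$, and set $\theta=\beta-m$. Then
$$F=\tfrac12(\|y\|^2+\theta^2),\qquad v=-J^*y+\theta\nabla m .$$
At $(S_\infty,Z_*)$ we have $G^\chi\equiv0$. So $\nabla m(Z_*)=0$, the operator $B=\nabla^2m(Z_*)$ is compact, and $H_*=J_*^*J_*-\beta B$.

**First step: the geometry at $Z_*$.** The map $J_*$ is onto. Indeed, let $r\in\chi^\perp$ satisfy $J_*^*r=0$. Then $\mathbb E[r(x)\sigma(b^\top x)]=0$ for $b$ near $0$. So $r$ is orthogonal to all linear and quadratic forms. These span $\chi^\perp$, hence $r=0$.

The operator $B_0=\Pi_*B\Pi_*$ has a largest eigenvalue $\nu>0$. To see this, take $u'$ from the claim in Appendix B.2. It lies in $\ker J_*$ and satisfies $\langle u',Bu'\rangle=0$. If $B_0\le0$, then $B_0u'=0$, so $Bu'$ lies in the range of $J_*^*$. Elements of this range do not depend on $s$, because $h=x$ and $p=e$ at $Z_*$. But by (B.3) and the claim, the $a$-component of $Bu'$ vanishes for $s<1/2$ and is not identically zero, a contradiction.

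Let $P_0$ be the projection on the top eigenspace of $B_0$, and let $\psi$ be a unit vector in the range of $P$. Testing $-H_*$ on the range of $P_0$ gives
$$\beta\langle\psi,B\psi\rangle-\|J_*\psi\|^2=\lambda\ge\beta\nu .$$
Hence $\|\psi-\Pi_*\psi\|\le C\sqrt\beta$ and $\langle\psi,B_0\psi\rangle\ge\nu-C\sqrt\beta$. The spectral gap of $B_0$ yields $\|\psi-P_0\psi\|\le C\beta^{1/4}$.

Fix $\varepsilon$ as in Appendix C.3, and a typical sequence satisfying (C.5). By Lemma C.6,
$$\|v_{T_1}-P_0v_{T_1}\|\le\big(C\beta^{1/4}+o(1)\big)\|v_{T_1}\| . \tag{D.1}$$

**Second step: the velocity stays close to $\ker J$.** We choose small constants $\eta$, $\delta$ and $\beta_0\le\eta^2$, in this order. By Lemma A.1, there is $c_1>0$ independent of $\eta$ such that, for $\delta$ small and $N$ large,
$$JJ^*\ge c_1I,\qquad\|\nabla m\|+\|\nabla^2m-B\|+\|\Pi-\Pi_*\|\le\eta\qquad\text{on }\mathcal V(\delta).$$
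We work from time $T_1$ until the flow exits $\mathcal V(\delta)$.

The loss decreases and the initial predictor is $o(1)$, so the residual has norm at most $2\beta$. Thus $\|v\|\le C\beta$ and $\|H^N-J^*J\|\le C\eta^2$. Since $\Pi=I-J^*(JJ^*)^{-1}J$, we also have $\|\dot\Pi\|\le C\|v\|$. With $v^\perp=v-\Pi v$, the equation $\dot v=-H^Nv$ gives
$$\frac d{dt}\|v^\perp\|\le-c_1\|v^\perp\|+C\eta^2\|v\|,\qquad\frac d{dt}\|\Pi v\|\ge-C\eta^2\|v\| .$$
The velocity never vanishes, because it solves a linear ODE. For $\eta$ small, the derivative of $\|v^\perp\|-\eta\|\Pi v\|$ is therefore negative whenever this quantity is zero. So the inequality
$$\|v^\perp\|\le\eta\|\Pi v\| \tag{D.2}$$
is preserved. It holds at $T_1$ for $\beta_0$ small, by (D.1) and because $\Pi(Z^N_{T_1})\to\Pi_*$.

Let $z=\Pi\nabla m$, so that $\Pi v=\theta z$. By (D.2), $\theta$ never vanishes. Since $\theta_{T_1}=\beta+o(1)$, it stays positive, and we can use the new time $\tau=\int_{T_1}^t\theta\,dt'$.

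**Third step: growth of the missing direction.** We have $\dot z=\Pi\,\nabla^2m\,v+\dot\Pi\,\nabla m$. Together with (D.2), this gives
$$\Big\|\frac{dz}{d\tau}-B_0z\Big\|\le C\eta\|z\| .$$
By (D.1), $z_{T_1}$ lies in the cone of Lemma A.2 for $B_0$. For $\eta$ small, $k=\|P_0z\|$ therefore satisfies
$$\|z\|\le\sqrt2\,k,\qquad\frac\nu2k\le\frac{dk}{d\tau}\le2\nu k . \tag{D.3}$$
By (C.5), $N^{-\varepsilon}\le k_{T_1}=o(1)$. As $k\le\|\nabla m\|\le1$, it follows that $\tau\le C\log N$.

Also $\|dZ^N/d\tau\|\le Ck$, so (D.3) gives $\|Z^N_t-Z^N_{T_1}\|\le Ck_t$. Put $\epsilon_N=N^{-\varepsilon/3}$. Applying (C.3) with $r=\chi$, and (C.4) at time $T_1$, we obtain
$$\|\nabla m\|_\infty\le C(k+\epsilon_N).$$
Since $\|y\|\le C\|J^*y\|=C\|\theta\nabla m-v\|$, it follows that
$$\|y\|+\|v\|_\infty\le C\theta\,(k+\epsilon_N). \tag{D.4}$$

**Fourth step: confinement and convergence.** For $\eta$ small,
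$$\frac{dm}{d\tau}=\|z\|^2+\frac{\langle\nabla m,v^\perp\rangle}\theta\ge k^2-C\eta k(k+\epsilon_N)\ge\frac{k^2}2-\epsilon_N^2 .$$
We know that $m<\beta$, $m_{T_1}=o(1)$ and $\tau\le C\log N$. Hence $\int k^2d\tau\le2\beta+o(1)$. The upper bound in (D.3) then gives $k^2\le8\nu\beta+o(1)$, and the lower bound gives $\int k\,d\tau\le C\sqrt\beta+o(1)$. By (D.4),
$$\int_{T_1}^t\|v\|_\infty\,dt'\le C\sqrt\beta+o(1).$$

For $\beta_0$ small and $N$ large, the flow therefore never exits $\mathcal V(\delta)$, and these estimates hold for all $t\ge T_1$. The trajectory has finite length, so the weights converge. Since $\int_{T_1}^\infty\theta\,dt\le C\log N$, the limit of $\theta$ is zero. By (D.4), the limit of $y$ is zero as well, so $F_t^N\to0$. ∎
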